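# Spanning All Resampling Rates in Analytic Federated Learning: Run Counts Independent of the Number of Clients and a Sharp Heterogeneity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning resampling rates in federated learning (FL) is a combinatorial problem: $K$ clients with two candidate rates each define $2^K$ training runs. Linear mixing of client updates reproduces all outcomes of one round, but the model is nonlinear in the choices from the second round on. We show that linear mixing extends to complete training. If the updates are analytic with a fixed radius and have bounded total length, then $\mathrm{poly}(1/\varepsilon)$ random, non-adaptive, exactly computed runs span every reachable model up to expected error $\varepsilon$. The count does not depend on the number of clients, and no convexity is needed. For strongly convex analytic losses trained to convergence, we find a sharp threshold. Let resampling change each weight by a factor of at most $\xi$, and let $h^2$ bound the relative variance of the Hessians. The worst-case number of runs is $\varepsilon^{-2+o(1)}$ if and only if $h\le 2\sqrt\xi/(\xi-1)$. Above the threshold the exponent is larger but finite, and we determine it asymptotically as $h\to\infty$. If analyticity is replaced by any finite order of smoothness, a superpolynomial number of runs is necessary in the worst case.

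## 1. Introduction

Resampling is a standard remedy for class imbalance in FL, and its effect depends on the rates of all clients jointly. Park et al. (2026) observed that one round of this joint search can be done at linear cost. In their FedHOO algorithm, each client trains with two rates, and the server obtains all $2^K$ aggregated models as linear combinations of the returned updates.

This observation has two limitations. First, it describes a single round, whereas the purpose of tuning is the final model. Second, the server validates all $2^K$ candidates, so the method is recommended only for five or six clients, and scaling it is left open. Both limitations lead to one question: *how many trained models are needed so that every other choice of rates gives approximately a linear combination of them?*

A Taylor expansion of degree $D\approx\log(1/\varepsilon)$ suggests $\binom{K+D}{D}$ models. We show that for analytic training the dependence on $K$ disappears, while the dependence on $1/\varepsilon$ is polynomial. The reason is that the server averages. Each Taylor tensor of the training map is then an integral operator with a bounded kernel, so it is nearly of low rank however many clients there are. Our contributions are as follows.

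1. **Linear synthesis of complete runs.** We propose FedSPAN, which trains at a few random configurations. For analytic, possibly nonconvex updates of bounded total length, polynomially many exact runs span the final models of all rate schedules (Theorem 3.2). The degree of the polynomial depends only on the ratio of the total length to the radius of analyticity, but it grows very quickly with this ratio.

2. **A sharp threshold.** For strongly convex analytic losses, the worst-case exponent of $1/\varepsilon$ equals $2$, its value for linear training maps, exactly when $h\le2\sqrt\xi/(\xi-1)$. For fixed $\xi$ and large $h$, it is asymptotic to $\log h/\operatorname{artanh}(\xi^{-1/2})$ (Theorem 3.5).

3. **Finite smoothness is insufficient.** Strongly convex losses with $q+1$ bounded derivatives can require $\exp(c\,\varepsilon^{-2/q})$ models (Theorem 3.6).

## 2. Related Works

**Rate Tuning and Model Merging.** FedHOO builds on X-armed bandits (Bubeck et al., 2011), whose worst-case cost is exponential in the number of tuned parameters. Outside FL, combinations of trained weights are used to improve accuracy (Wortsman et al., 2022) and as proxies for training on a data mixture (Li et al., 2026; Wang et al., 2026). These proxies use one model per data source and are justified to first order. We reach any accuracy with a number of models that is independent of the number of sources.

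**Sketching a Training Algorithm.** The closest algorithmic work is Gunn (2026), who predicts the effect of data deletion from $\tilde O(\varepsilon^{-2})$ higher-order derivatives in random directions. That result assumes that the Frobenius norms of the Taylor tensors decay, and it applies to one query at a time. Our estimator in Theorem 3.2(b) is a real-variable version of Gunn's. We derive the Frobenius bounds from federated averaging and allow them to grow geometrically, so the Taylor series may diverge. We also prove a spanning guarantee that holds for all configurations at once.

**Kolmogorov Widths.** Approximating a family of solutions by one subspace is the subject of reduced-basis theory (Binev et al., 2011). For equally important parameters, the bounds of Bachmayr and Cohen (2017) deteriorate with the number of parameters. Dimension-free rates are known under $\ell^p$ summability with $p<1$ (Cohen et al., 2011), or when the widths of the parameter set decay (Cohen and DeVore, 2016; Li and Zhang, 2026). A federation lies outside these results. Its weights are only uniformly $\ell^1$-summable, and its parameter set, a cube in a normalized $\ell^1$ norm, has no width decay that is uniform in $K$.

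Our proofs also use conformal continuation of Taylor series (Barvinok, 2016), Hilbert-space embeddings of polynomial approximants (Shalev-Shwartz et al., 2011), randomized range finding (Halko et al., 2011), the small-ball method (Mendelson, 2015), and exhaustive sampling (Arora et al., 1999).

## 3. Methodology

We call each quantity that resampling can reweight a *source*. Examples are a client–class pair and the choice of one client in one round. There are $n$ sources, with probability weights $p_i>0$. A *configuration* is a point $z\in Z=[-1,1]^n$, and $x(z)\in\mathbb R^d$ is the model trained with it. Unmarked norms are Euclidean or operator norms.

### 3.1 Federated Span of Probes (FedSPAN)

Partition the sources into sets $I_0,\dots,I_{T-1}$, one per round. With all random seeds fixed, training takes the form

$$
x^{(t+1)}=x^{(t)}+u_t(x^{(t)})+\sum_{i\in I_t}z_i\,v_i(x^{(t)}),\qquad x(z)=x^{(T)}. \tag{1}
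$$

For example, let client $k$ have weight $\pi_k$ and return local updates $\Delta^L_{k,t}$ and $\Delta^U_{k,t}$ for two prescribed rates. Take

$$
u_t=\tfrac12\sum_k\pi_k(\Delta^U_{k,t}+\Delta^L_{k,t}),\qquad v_{k,t}=\tfrac12\pi_k(\Delta^U_{k,t}-\Delta^L_{k,t}).
$$

The corners of $Z$ are then the $2^{KT}$ rate schedules, and the server realizes interior points by mixing the two updates. A finer grid of rates is covered by using one source for each difference of consecutive updates.

**Assumption 3.1 (Analytic rounds).** There are $S,R>0$ and numbers $a_i>0$, $b_t\ge0$ with $\sum_ia_i+\sum_tb_t\le S$ such that the following holds. The maps $v_i$ and $u_t$ extend holomorphically to the complex $R$-neighborhood of the real ball of radius $S$ about $x^{(0)}$, and their norms there are at most $a_i$ and $b_t$.

In the example, if every local update is bounded by $\eta$, one can take $S=2\eta T$ for every $K$. We set

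$$
p_i=\frac{a_i}{\sum_ja_j},\qquad B=2S+R,\qquad \delta=\min\Big\{1,\frac{R}{2S}e^{-2S/R}\Big\}.
$$

> **Algorithm 1: FedSPAN**
>
> **Require:** weights $p$, radius $\delta$, degree $D\ge1$, number of directions $M$.
> 1. Train $x(0)$.
> 2. For $l=1,\dots,M$, draw $\sigma^l\in\mathbb R^n$ with independent entries $\sigma^l_i\sim\mathcal N(0,1/p_i)$, and set $\eta_l=\big(2D^2\sqrt M\,(1+\|\sigma^l\|_\infty)^D\big)^{-1}$.
> 3. For each $l$ and each $a=1,\dots,D$, train with the configuration $a\,\eta_l\,\delta\,\sigma^l/\|\sigma^l\|_\infty\in Z$.
> 4. **Return** the affine hull $\mathcal M$ of the $MD+1$ trained models.

### 3.2 Theoretical Analysis of FedSPAN

All proofs are given in Appendix A.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $0<\varepsilon<B$. There are $D$ and $M$, depending only on $\delta$ and $B/\varepsilon$, with*

$$
MD+1\le C(\delta)\,(B/\varepsilon)^{3e^{4/\delta}},
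$$

*for which Algorithm 1 has the following properties.*

*(a) $\mathbb E\,\sup_{z\in Z}\operatorname{dist}(x(z),\mathcal M)\le\varepsilon$.*

*(b) For each fixed $z\in Z$, an explicit affine combination $\hat x(z)$ of the trained models satisfies $\mathbb E\|\hat x(z)-x(z)\|\le\varepsilon$. Its coefficients depend only on $z$, the inputs of the algorithm and the directions $\sigma^l$.*

Given $S$ and $R$, the bound does not involve $K$, $n$, $T$ or $d$. For any validation loss $\mathcal L$ with Lipschitz constant $L$, part (a) gives

$$
\mathbb E\inf_{x\in\mathcal M}\mathcal L(x)\le\min_{z\in Z}\mathcal L(x(z))+L\varepsilon .
$$

The server can therefore compete with the best of all $2^{KT}$ schedules by optimizing $MD$ mixing coefficients. This problem is convex whenever $\mathcal L$ is.

### 3.3 A Sharp Threshold for Training to Convergence

Now let source $i$ have loss $f_i$, and let resampling multiply its weight by a factor in $[1,\xi]$, where $\xi>1$. After rescaling the objective,

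$$
x(z)=\arg\min_xF_z(x),\qquad F_z=\sum_ip_i(1+\theta z_i)f_i,\qquad\theta=\frac{\xi-1}{\xi+1}. \tag{2}
$$

This covers the rule of Park et al. (2026), in which a class with local frequency $q_c$ is sampled in proportion to $q_c^{1-r}$. If the local imbalance ratios are at most $\xi_0$, the logarithm of each sampling probability is $(\log\xi_0)$-Lipschitz in $r$. We may therefore take $\xi=\xi_0^{\,r_{\max}-r_{\min}}$, with $p_i$ proportional to the smallest weight that source $i$ receives.

**Assumption 3.3 (Strongly convex analytic losses).** Each $f_i$ is $\mu$-strongly convex. Its gradient extends holomorphically, with norm at most $G$, to the complex ball of radius $R$ about every trained model $x(z)$.

**Assumption 3.4 (Hessian heterogeneity).** At every trained model $c$, the matrices $H=\sum_ip_i\nabla^2f_i(c)$ and $A_i=H^{-1/2}\nabla^2f_i(c)H^{-1/2}$ satisfy $\sum_ip_i(A_i-I)^2\preceq h^2I$.

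Let $N(\varepsilon)$ be the least number of trained models whose affine hull is within $\varepsilon$ of every $x(z)$. Given such models, minimizing $F_z$ over their hull recovers $x(z)$ up to $O(\varepsilon)$, by strong convexity and local smoothness.

We define the worst-case exponent $\gamma(h,\xi)$ as the infimum of all $\gamma$ with the following property. For every $\mu,G,R$ there is a constant $C$ such that $N(\varepsilon)\le C\varepsilon^{-\gamma}$ for all $\varepsilon\in(0,1)$ and all problems satisfying Assumptions 3.3 and 3.4, whatever $n$, $d$ and $p$ are.

**Theorem 3.5.** *Let $\xi>1$, $h\ge0$ and $\rho_*=(\sqrt\xi-1)/(\sqrt\xi+1)$.*

*(a) The exponent is finite, and*

$$
2\le\gamma(h,\xi)\le\max\left\{2,\ \min\left\{\frac{\log(1+h^2)}{\log(1/\theta)},\ \frac{\log(4h^2+6)}{\log(1/\rho_*)}\right\}\right\}.
$$

*(b) $\gamma(h,\xi)=2$ if and only if $h\le\dfrac{2\sqrt\xi}{\xi-1}$.*

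*(c) For fixed $\xi$, $\gamma(h,\xi)=(1+o(1))\,\dfrac{2\log h}{\log(1/\rho_*)}$ as $h\to\infty$.*

The threshold has a simple reading. The quantity $\chi^2=(\xi-1)^2/(4\xi)$ is the largest $\chi^2$-divergence that resampling can create. Nonlinear interactions between clients raise the worst-case exponent exactly when $h\chi>1$. For $\xi_0=20$ and $r\in[0.4,0.8]$, a range used by Park et al., the critical value is $h\approx1.57$.

The runs in Theorem 3.5 depend on the problem, but they need not be chosen carefully. The upper bound holds for any cache that stores a model only when it is farther than $\varepsilon$ from the hull of the models already stored (Lemma A.4).

### 3.4 Finite Smoothness Is Insufficient

**Theorem 3.6.** *For every integer $q\ge1$ and every $\xi>1$ there is $c>0$ with the following property. For every $K$ there is a problem (2) with $2K$ equally weighted sources such that*

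$$
N(cK^{-q/2})\ge\tfrac34e^{K/8}.
$$

*Its losses are $\frac12$-strongly convex and infinitely differentiable. Their derivatives of orders $2,\dots,q+1$, and their gradients at trained models, have norm at most $2$.*

Conversely, strong convexity and bounded gradients alone give $N(\varepsilon)\le\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$ by Lemma A.5. The case $q=1$ is therefore tight up to the logarithm in the exponent.

## 4. Conclusion

We showed that the one-round mixing behind FedHOO extends to complete analytic training, at a cost that does not grow with the number of clients. For strongly convex analytic losses, we located the exact level of heterogeneity at which the worst-case exponent leaves its linear value.

The results concern rates, and we report no experiments. The exponent in Theorem 3.2 is doubly exponential in $S/R$, and the constants in Theorem 3.5 can be very large. FedSPAN uses closely spaced probes and large signed coefficients, so it needs shared seeds and high precision. Our assumptions exclude ReLU activations and the normalization $m/(\|m\|+\mathrm{const})$ unless these are replaced by analytic versions. The exact value of $\gamma(h,\xi)$ at finite $h$ above the threshold remains open.

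## A. Proof

We use three standard facts.

- **(F1) Polarization.** If a homogeneous polynomial of degree $j$ between normed spaces is bounded by $1$ on the unit ball, its symmetric $j$-linear form has norm at most $j^j/j!\le e^j$.
- **(F2) Hypercontractivity** (Janson, 1997). A Euclidean-valued polynomial $Q$ of degree at most $j$ in Gaussian variables satisfies $\|Q\|_{L^4}\le3^{j/2}\|Q\|_{L^2}$. By Hölder's inequality, $\|Q\|_{L^2}\le3^j\|Q\|_{L^1}$.
- **(F3) Symmetrization and contraction** (Ledoux and Talagrand, 1991). For i.i.d. vectors $X,X_1,\dots,X_M$,

$$
\mathbb E\sup_{\|v\|\le1}\Big(\mathbb E|\langle v,X\rangle|-\frac1M\sum_l|\langle v,X_l\rangle|\Big)\le2\sqrt{\mathbb E\|X\|^2/M}.
$$

### A.1 Supplementary Lemmas

A *kernel* of a homogeneous polynomial $P:\mathbb R^n\to\mathbb R^d$ of degree $j$ is a map $\Psi:[n]^j\to\mathbb R^d$ with

$$
P(z)=\mathbb E\big[z_{i_1}\cdots z_{i_j}\Psi(i_1,\dots,i_j)\big],
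$$

where the indices are i.i.d. with law $p$. Let $|P|$ be the minimum of $(\mathbb E\|\Psi\|^2)^{1/2}$ over all kernels. This is a norm. For a power series $y=\sum_{j\ge0}P_j$, put $\|y\|_s=\sum_js^j|P_j|$.

**Lemma A.1.** *(i) For every $m\ge1$, the set $P(Z)$ lies within $|P|/\sqrt m$ of a subspace of dimension at most $m$.*

*(ii) If $\mathcal A(z)=\sum_ip_iz_iA_i$, where the $A_i$ are symmetric and $\sum_ip_iA_i^2\preceq\tau I$, then $|\mathcal AP|\le\sqrt\tau\,|P|$.*

*(iii) If the $k$-linear maps $M_i$ have norm at most $\Lambda$, then $\sum_ip_iM_i[P^1,\dots,P^k]$ and $\sum_ip_iz_iM_i[P^1,\dots,P^k]$ both have $|\cdot|$-norm at most $\Lambda\prod_l|P^l|$.*

*Proof.* An optimal kernel defines an operator $L^2(p^{\otimes j})\to\mathbb R^d$ of Hilbert–Schmidt norm $|P|$. It sends $z^{\otimes j}$, which has norm at most $1$, to $P(z)$. Its $(m+1)$-st singular value is at most $|P|/\sqrt m$, which proves (i). For (ii), use the kernel $A_i\Psi$, where $i$ is a new independent index. For (iii), give the kernels $\Psi^l$ independent indices, and use $M_i[\Psi^1,\dots,\Psi^k]$ or its average over $i$. ∎

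**Lemma A.2.** *Let $\varphi$ be holomorphic on the unit disc $\mathbb D$, with real coefficients, $\varphi(0)=0$ and $\varphi(\rho)=1$. Suppose that $|\varphi(\zeta)|\le s$ for $|\zeta|\le r_0$, where $0<r_0\le\rho<1$. Let $y$ be holomorphic near $\{\varphi(\zeta)z:\zeta\in\mathbb D,\ z\in Z\}$ and bounded by $B$ on this set, with real Taylor series $\sum_jP_j$ at $0$.*

*(i) For each $D$ there are real numbers $c_j$, depending only on $\varphi,\rho,D$, such that for all $z\in Z$,*

$$
\Big\|y(z)-\sum_{j\le D}c_jP_j(z)\Big\|\le\frac{B\rho^{D+1}}{1-\rho},\qquad|c_j|\le(D+1)(\rho/r_0)^Ds^j .
$$

*(ii) Suppose also that $\|y\|_s\le B$. For $0<\varepsilon<B$ and $\gamma>2\log(1/r_0)/\log(1/\rho)$, the set $y(Z)$ lies within $\varepsilon$ of a subspace of dimension at most $C(\gamma,\rho,r_0)(B/\varepsilon)^\gamma$.*

*Proof.* The $l$-th Taylor coefficient of $\zeta\mapsto y(\varphi(\zeta)z)$ is $\sum_{j\le l}([\zeta^l]\varphi^j)P_j(z)$, and its norm is at most $B$. Evaluate this series at $\rho$ and truncate it at $l=D$. This gives the error bound with $c_j=\sum_{l\le D}\rho^l[\zeta^l]\varphi^j$. Cauchy's estimate $|[\zeta^l]\varphi^j|\le s^jr_0^{-l}$ gives the bound on $c_j$.

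For (ii), take the least $D\ge1$ for which the truncation error is at most $\varepsilon/2$. Then $D=\log(B/\varepsilon)/\log(1/\rho)+O_\rho(1)$. Apply Lemma A.1(i) to each $P_j$ with

$$
m=\big\lceil(2B(D+1)(\rho/r_0)^D/\varepsilon)^2\big\rceil=O_\rho(D^2r_0^{-2D}).
$$

The sum of the $D+1$ subspaces has the stated dimension, and it adds an error of at most $\sum_j|c_j||P_j|/\sqrt m\le\varepsilon/2$. ∎

Write $\langle\sigma,z\rangle_p=\sum_ip_i\sigma_iz_i$, and define the Hermite weights

$$
W_j(\sigma;z)=[t^j]\exp\big(t\langle\sigma,z\rangle_p-\tfrac12t^2\langle z,z\rangle_p\big).
$$

**Lemma A.3.** *Let $P$ have degree $j\ge1$ and a kernel bounded by $\Lambda$. Let $\sigma^1,\dots,\sigma^M$ be as in Algorithm 1, and let $\|\tilde P_l-P(\sigma^l)\|\le\Lambda/\sqrt M$ for every $l$. Then both*

$$
\mathbb E\sup_{z\in Z}\operatorname{dist}\big(P(z),\operatorname{span}_l\tilde P_l\big)
\quad\text{and}\quad
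\sup_{z\in Z}\mathbb E\Big\|P(z)-\frac1M\sum_lW_j(\sigma^l;z)\tilde P_l\Big\|
$$

*are at most $3(3\sqrt2)^j\Lambda/\sqrt M$.*

*Proof.* We have $\mathbb E[p_i\sigma_i\,p_k\sigma_k]=p_i\mathbf 1_{i=k}$. By Wick's formula, $\mathbb E\|P(\sigma)\|^2$ is a sum over $(2j-1)!!$ pairings. Each pairing contributes an average of inner products of kernel values. Hence

$$
\mathbb E\|P(\sigma)\|^2\le(2j-1)!!\,\Lambda^2\le2^jj!\,\Lambda^2. \tag{3}
$$

The exponential that defines $W_j$ is the density of $\sigma+tz$ with respect to $\sigma$. Taking the coefficient of $t^j$ in $\mathbb EP(\sigma+tz)$, and using the norm of the Hermite polynomials, gives

$$
P(z)=\mathbb E[W_j(\sigma;z)P(\sigma)],\qquad\mathbb EW_j^2=\langle z,z\rangle_p^{\,j}/j!\le1/j!. \tag{4}
$$

Let $v$ be a unit vector orthogonal to all the $\tilde P_l$. By (4), Cauchy–Schwarz and (F2), every $z\in Z$ satisfies

$$
|\langle v,P(z)\rangle|\le\frac{3^j}{\sqrt{j!}}\,\mathbb E_\sigma|\langle v,P(\sigma)\rangle|.
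$$

Also $|\langle v,P(\sigma^l)\rangle|\le\Lambda/\sqrt M$ for every $l$. So $\mathbb E_\sigma|\langle v,P(\sigma)\rangle|$ is at most $\Lambda/\sqrt M$ plus the supremum in (F3), taken with $X=P(\sigma)$. Together with (3), this proves the first bound.

For the second bound, Cauchy–Schwarz, (F2), (3) and (4) give $\mathbb E\|W_jP(\sigma)\|^2\le18^j\Lambda^2$. The empirical version of (4) therefore has expected error at most $(3\sqrt2)^j\Lambda/\sqrt M$. Replacing $P(\sigma^l)$ by $\tilde P_l$ adds at most $\Lambda/\sqrt M$. ∎

**Lemma A.4.** *Suppose that the vectors $y(z)=x(z)-x(0)$ have norm at most $B$ and lie within $\varepsilon/2$ of a subspace of dimension $m\ge1$. Any sequence of such vectors in which each is farther than $\varepsilon$ from the span of its predecessors has length $O(m\log(2+B/\varepsilon))$. The same bound holds for $N(\varepsilon)$.*

*Proof.* Let $\Gamma$ be the Gram matrix of such a sequence of length $J$. Since $\det\Gamma>\varepsilon^{2J}$, Minkowski's determinant inequality gives $\det(I+\Gamma/\varepsilon^2)\ge2^J$.

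Split the vectors along the subspace and its orthogonal complement. Then $\Gamma=\Gamma_1+\Gamma_2$, where $\operatorname{rank}\Gamma_1\le m$, $\operatorname{tr}\Gamma_1\le JB^2$ and $\operatorname{tr}\Gamma_2\le J\varepsilon^2/4$. By concavity of $\log\det$,

$$
J\log2\le m\log\Big(1+\frac{JB^2}{m\varepsilon^2}\Big)+\frac J4 .
$$

As $\log2>1/4$, this gives $J/m=O(\log(2+B/\varepsilon))$. A maximal sequence, together with $x(0)$, gives the bound on $N(\varepsilon)$. ∎

**Lemma A.5.** *In (2), let each $f_i$ be $\mu$-strongly convex, with $\|\nabla f_i\|\le G$ at every trained model. For $\alpha>0$, put $m=\lceil(12G/((1-\theta)\mu\alpha))^2\rceil$. Then $x(Z)$ is covered by at most $2(2m+1)^m$ balls of radius $\alpha$ centered at trained models.*

*Proof.* Consider $J$ configurations whose models are pairwise more than $\alpha$ apart. Draw $i_1,\dots,i_m$ independently from $p$. For a configuration $z$, round its coordinates to multiples of $1/m$ in $[-1,1]$ to obtain $\tilde z$, and put $\hat F_z=\frac1m\sum_l(1+\theta\tilde z_{i_l})f_{i_l}$.

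Since $\nabla F_z(x(z))=0$, we have $\mathbb E\|\nabla\hat F_z(x(z))\|\le2G/\sqrt m+G/m\le3G/\sqrt m$. The function $\hat F_z$ is $(1-\theta)\mu$-strongly convex. By Markov's inequality, its minimizer is within $\alpha/2$ of $x(z)$ with probability at least $1/2$.

Some sample therefore succeeds for at least $J/2$ configurations. These configurations must have distinct rounded values on the sample, so $J/2\le(2m+1)^m$. A maximal separated set gives the cover. ∎

**Lemma A.6.** *Let $\Pi$ be an orthogonal projection of rank $\mathcal N$. If a random configuration $z$ satisfies $\mathbb E[\Pi x(z)x(z)^\top\Pi]=(\mathcal E/\mathcal N)\Pi$, then $N(\varepsilon)>\mathcal N/2$ for all $\varepsilon<\sqrt{\mathcal E/2}$.*

*Proof.* Let $V$ be the linear span of at most $\mathcal N/2$ models. Then

$$
\mathbb E\operatorname{dist}(x(z),V)^2\ge\mathbb E\operatorname{dist}(\Pi x(z),\Pi V)^2=\frac{\mathcal E}{\mathcal N}(\mathcal N-\dim\Pi V)\ge\frac{\mathcal E}2.\qquad∎
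$$

### A.2 Proof of Theorem 3.2

**(1) Holomorphy in a weighted $\ell^1$ neighborhood.** Put $\|\omega\|_{1,p}=\sum_ip_i|\omega_i|$. Let $z\in Z$ and $\omega\in\mathbb C^n$ with $\|\omega\|_{1,p}<\delta$. The trajectory (1) for $z$ stays in the real ball of radius $S$. Let $e_t$ be its distance from the trajectory for $z+\omega$. While $e_t<R/2$, Cauchy's estimate gives

$$
e_{t+1}\le\Big(1+\frac2R\Big(b_t+\sum_{i\in I_t}a_i\Big)\Big)e_t+\sum_{i\in I_t}a_i|\omega_i| .
$$

By induction, $e_t<e^{2S/R}S\delta\le R/2$ for all $t$. Hence $y=x(\cdot)-x(0)$ is holomorphic and bounded by $B$ on the $\delta$-neighborhood of $Z$ in $\|\cdot\|_{1,p}$.

Its Taylor terms satisfy $P_0=0$ and $\|P_j(\omega)\|\le B(\|\omega\|_{1,p}/\delta)^j$. Evaluating the symmetric form of $P_j$ at the rescaled coordinate vectors $\mathbf e_i/p_i$ gives a kernel. These vectors have norm $1$, so by (F1) the kernel is bounded by

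$$
\Lambda_j=B(e/\delta)^j .
$$

**(2) Taylor terms from the probes.** Fix a direction $\sigma=\sigma^l$, and put $\eta=\eta_l$ and $\lambda=\delta/\|\sigma\|_\infty$. The map $t\mapsto y(t\sigma)$ is holomorphic and bounded by $B$ for $|t|<\lambda$. Algorithm 1 evaluates it at $t_a=a\eta\lambda$ for $a=0,\dots,D$. For $j\le D$, its divided difference at $t_0,\dots,t_j$ is

$$
\tilde P_{j,l}=\frac1{2\pi\mathrm i}\oint\frac{y(t\sigma)\,dt}{\prod_{a=0}^j(t-t_a)} .
$$

This is a linear combination of the values $y(t_a\sigma)$ with known coefficients. The same integral with denominator $t^{j+1}$ equals $P_j(\sigma)$. Letting the radius of the contour tend to $\lambda$, and using $D^2\eta\le1/2$, we obtain

$$
\|\tilde P_{j,l}-P_j(\sigma)\|\le B\lambda^{-j}\Big(\prod_{a\le j}(1-a\eta)^{-1}-1\Big)\le2D^2\eta B\lambda^{-j}\le\frac{\Lambda_j}{\sqrt M}.
$$

Lemma A.3 now applies. Since $3\sqrt2\,e<12$, both errors in that lemma are at most $3B(12/\delta)^j/\sqrt M$.

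**(3) Continuation.** Put

$$
\kappa=\tanh(1+2/\delta),\qquad\varphi(\zeta)=\frac\delta2\operatorname{artanh}(\kappa\zeta),\qquad\rho=\frac{\tanh(2/\delta)}{\kappa}.
$$

Then $\varphi(\rho)=1$. On $\mathbb D$ we have $|\operatorname{Re}\varphi|\le1+\delta/2$ and $|\operatorname{Im}\varphi|\le\pi\delta/8$. So $\varphi(\zeta)$ is at distance less than $\delta$ from $[-1,1]$, and $\varphi(\zeta)z$ lies in the neighborhood from step (1). Moreover $|\varphi(\zeta)|\le\delta/24$ for $|\zeta|\le1/13$.

Apply Lemma A.2(i) with $s=\delta/24$ and $r_0=1/13$, and define

$$
\hat x(z)=x(0)+\sum_{j=1}^D\frac{c_j}M\sum_{l=1}^MW_j(\sigma^l;z)\,\tilde P_{j,l}.
$$

Summing the bounds of step (2) against $|c_j|$ shows that the errors in (a) and (b) are both at most

$$
\frac{B\rho^{D+1}}{1-\rho}+\frac{3B(D+1)(13\rho)^D}{\sqrt M}.
$$

Choose the least $D\ge1$, and then the least $M$, that make each term at most $\varepsilon/2$. Then $D=\log(B/\varepsilon)/\log(1/\rho)+O_\delta(1)$ and $MD=O_\delta(D^3\,13^{2D})$. Finally,

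$$
\log\frac1\rho=\int_{2/\delta}^{1+2/\delta}\frac{2\,dv}{\sinh2v}\ge2(1-e^{-2})e^{-4/\delta}.
$$

Hence $2\log13/\log(1/\rho)\le2.97\,e^{4/\delta}$, and the slack up to $3e^{4/\delta}$ absorbs the factor $D^3$. ∎

### A.3 Proof of Theorem 3.5: Upper Bounds

Put $\tau=1+h^2$. Fix $\varphi,\rho,r_0,s$ as in Lemma A.2, subject to two further conditions:

- $s\theta\sqrt\tau<1$;
- $\varphi(\mathbb D)$ has compact closure in $\Omega=\mathbb C\setminus\{t\in\mathbb R:|t|\ge1/\theta\}$.

We will prove

$$
\gamma(h,\xi)\le\frac{2\log(1/r_0)}{\log(1/\rho)}. \tag{5}
$$

Constants may depend on these choices and on $\mu,G,R,h,\xi$, but never on $n,d,p$.

**(1) Expansion around a trained model.** Cover $x(Z)$ by balls of a small radius $\alpha$, using Lemma A.5, and fix a center $c$. Write $x=c+H^{-1/2}y$. Since $\mu I\preceq H\preceq(G/R)I$, this changes distances by bounded factors.

In these coordinates, the gradient of $f_i$ has the Taylor series

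$$
g_i+A_iy+\sum_{k\ge2}M_{i,k}[y,\dots,y].
$$

By Cauchy's estimate and (F1), $\|g_i\|\le C_0$ and $\|M_{i,k}\|\le C_0^k$. Put

$$
\begin{aligned}
\mathcal A(z)&=\sum_ip_iz_iA_i,&\mathcal R(z)&=(I+\theta\mathcal A(z))^{-1},\\
b(z)&=-\sum_ip_i(1+\theta z_i)g_i,\qquad&Q_k(z)&=\sum_ip_i(1+\theta z_i)M_{i,k}.
\end{aligned}
$$

The equation $\nabla F_z=0$ becomes $y=\mathcal Rb-\sum_{k\ge2}\mathcal RQ_k[y,\dots,y]$. Define rational functions of $z$ by

$$
y_1=\mathcal Rb,\qquad y_m=-\sum_{k=2}^m\ \sum_{\substack{m_1+\dots+m_k=m\\ m_l\ge1}}\mathcal RQ_k[y_{m_1},\dots,y_{m_k}].
$$

Suppose that, in some norm, $\|y_1\|\le\beta$ and each $k$-linear map $\mathcal RQ_k$ has norm at most $\Lambda^k$. By induction, $\|y_m\|\le a_m\beta^m$, where $a(t)=\sum_{m\ge1}a_mt^m$ solves $a=t+\Lambda^2a^2/(1-\Lambda a)$. This series has a positive radius of convergence by the implicit function theorem. Hence

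$$
\|y_m\|\le(C(\Lambda)\beta)^m. \tag{6}
$$

**(2) Three applications of (6).** For $z\in Z$, the symmetric matrix $\mathcal A(z)$ has spectrum in $[-1,1]$, because $A_i\succeq0$ and $\sum_ip_iA_i=I$.

First, let $\|x(z)-c\|\le\alpha\le R/2$. Then $\|b(z)\|=O(\alpha)$, because $\nabla F_z$ vanishes at $x(z)$ and the Hessians are bounded near $c$. So $\|y_m(z)\|\le(C_1\alpha)^m$. For small $\alpha$, the series $\sum_my_m(z)$ converges absolutely to a small solution of $\nabla F_z=0$. By strong convexity, this solution represents $x(z)$.

Second, $\mathcal R(tz)$ is uniformly bounded for $z\in Z$ and $t\in\varphi(\mathbb D)$, by the condition on $\Omega$. So $\|y_m(tz)\|\le C_2^m$ for these arguments.

Third, we have $\sum_ip_iA_i^2\preceq\tau I$. By Lemma A.1(ii) and the Neumann series, multiplication by $\mathcal R$ has norm at most $(1-s\theta\sqrt\tau)^{-1}$ for $\|\cdot\|_s$. By Lemma A.1(iii), $Q_k$ has norm at most $(1+s)C_0^k$ for $\|\cdot\|_s$, and $\|b\|_s\le(1+s)C_0$. After enlarging $C_2\ge1$, we obtain $\|y_m\|_s\le C_2^m$.

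Neither $C_1$ nor $C_2$ depends on $\alpha$.

**(3) Truncation.** Let $Y=\sum_{m\le m_0}y_m$, where $m_0=\lceil\log(C/\varepsilon)/\log(1/(C_1\alpha))\rceil$ and $C$ is a large constant. By the first estimate, $c+H^{-1/2}Y(z)$ is within $\varepsilon/4$ of $x(z)$ whenever $\|x(z)-c\|\le\alpha$. By the other two estimates, $Y$ satisfies the hypotheses of Lemma A.2(ii) with

$$
B=(2C_2)^{m_0}=O_\alpha(\varepsilon^{-\nu}),\qquad\nu=\frac{\log(2C_2)}{\log(1/(C_1\alpha))}.
$$

Let $\gamma$ exceed the right-hand side of (5). The models in one ball then lie within $\varepsilon/2$ of a subspace of dimension $O_{\alpha,\gamma}(\varepsilon^{-(1+\nu)\gamma})$.

Add these subspaces over the $O_\alpha(1)$ balls, and adjoin $x(0)$. The set $x(Z)$ has diameter at most $2G/\mu$, so Lemma A.4 gives

$$
N(\varepsilon)=O_{\alpha,\gamma}\big(\varepsilon^{-(1+\nu)\gamma}\log(2/\varepsilon)\big).
$$

Since $\nu\to0$ as $\alpha\to0$, this proves (5).

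**(4) Two choices of $\varphi$.** In both cases we replace $r_0$ by $\min\{r_0,\rho\}$, which produces the maximum with $2$ in part (a).

For the first choice, take $\varphi(\zeta)=\zeta/\rho$ with $\rho\downarrow\theta$, and let $s\uparrow1/(\theta\sqrt\tau)$. Then $r_0=s\rho\to\tau^{-1/2}$, and (5) gives the term $\log\tau/\log(1/\theta)$.

For the second, take $\varphi(\zeta)=2\kappa\zeta/(\theta(1+\kappa^2\zeta^2))$ with $\kappa\uparrow1$. Its image has compact closure in $\Omega$, and $\rho=\rho_*/\kappa$. For $|\zeta|\le r_0$ we have $|\varphi(\zeta)|\le2r_0/(\theta(1-r_0^2))$. Hence every $r_0<\sqrt{\tau+1}-\sqrt\tau$ is admissible. Since $(\sqrt{\tau+1}+\sqrt\tau)^2\le4\tau+2=4h^2+6$, this gives the second term.

This proves the upper bound in (a). That bound equals $2$ when $\theta^2\tau\le1$, which is equivalent to $h\le2\sqrt\xi/(\xi-1)$. ∎

### A.4 Proof of Theorem 3.5: Lower Bounds

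All instances below are quadratic and have uniform $p$. In each family, the trained models are bounded and the Hessians lie between two positive multiples of $I$, uniformly in $K$. So Assumption 3.3 holds with constants that do not depend on $K$.

**(1) The exponent is at least 2.** Use $2K$ sources with losses $f_{k,\pm}(x)=\frac12\|x\mp\mathbf e_k\|^2$, which have identical Hessians. For uniformly random $s\in\{\pm1\}^K$, take $z_{k,\pm}=\pm s_k$. Then $x(z)=\theta s/K$. Lemma A.6 applies with $\mathcal N=K$ and $\mathcal E=\theta^2/K$, and gives $\gamma(h,\xi)\ge2$.

**(2) The exponent exceeds 2 above the threshold.** Suppose that $h\chi>1$, where $\chi=(\xi-1)/(2\sqrt\xi)$. For $w\in\{1,\xi\}^m$ with mean $\bar w$, put $u=w/\bar w-1$ and $\chi_0^2=\frac1m\sum_iu(i)^2$. As the fraction of entries equal to $\xi$ tends to $1/(\xi+1)$, $\chi_0$ tends to $\chi$. Fix $m>h^2+1$ and $w$ with $h\chi_0>1$, and put $\lambda=h/\sqrt{m-1}<1$.

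The model space is $L^2([m]^K)$ with the uniform measure. For $(k,i)\in[K]\times[m]$, let $A_{k,i}$ be multiplication by the function

$$
\omega\mapsto1-\lambda+\lambda m\mathbf 1_{\omega_k=i},
$$

and let $f_{k,i}(x)=\frac12\langle x,A_{k,i}x\rangle-\langle1,x\rangle$. These Hessians have mean $I$ and variance $\lambda^2(m-1)I=h^2I$.

Give the $m$ sources with first index $k$ an independent, uniformly random permutation of the weights $w$. Let $u_k$ be the corresponding permutation of $u$. The trained model is

$$
x(\omega)=\Big(1+\frac\lambda K\sum_ku_k(\omega_k)\Big)^{-1}=\int_0^\infty e^{-t}\prod_ke^{-t\lambda u_k(\omega_k)/K}\,dt .
$$

The function $u_k$ has mean zero and takes two values, both at most $\xi$. For $v\ge0$ we can therefore write $e^{-vu_k}=a(v)-b(v)u_k/\chi_0$. Jensen's inequality gives $a(v)\ge1$, and the mean value theorem gives $b(v)\ge\chi_0ve^{-\xi v}$.

Let $\Pi$ project onto the span of all products of mean-zero functions of $D$ distinct coordinates. Its rank is $\mathcal N=\binom KD(m-1)^D$. Expanding the product gives

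$$
\Pi x=(-1)^Dc_D\sum_{|U|=D}\ \prod_{k\in U}\frac{u_k(\omega_k)}{\chi_0},
$$

where

$$
c_D=\int_0^\infty e^{-t}a\Big(\frac{t\lambda}K\Big)^{K-D}b\Big(\frac{t\lambda}K\Big)^Ddt\ \ge\ \Big(\frac{\lambda\chi_0}K\Big)^D\frac{D!}{(1+\xi D/K)^{D+1}} .
$$

The unit vectors $u_k/\chi_0$ are independent and centered. By permutation symmetry, they are isotropic in the space of mean-zero functions on $[m]$. So Lemma A.6 applies with $\mathcal E=\binom KDc_D^2$.

Take $K=\ell D$, where the integer $\ell\ge\xi$ is large enough that

$$
\beta:=\frac{(1-1/\ell)\,h\chi_0}{1+\xi/\ell}>1 .
$$

Since $\binom KDD!/K^D\ge(1-1/\ell)^D$, we obtain $\mathcal N\mathcal E\ge\beta^{2D}/4$. As $\mathcal N\le m^{\ell D}$, there is $\kappa\in(0,1)$, independent of $D$, with $\mathcal E\ge\mathcal N^{\kappa-1}/4$. Hence $N(\varepsilon)>\mathcal N/2$ at $\varepsilon=\mathcal N^{(\kappa-1)/2}/3$. Letting $D\to\infty$ gives $\gamma(h,\xi)\ge2/(1-\kappa)>2$. This completes part (b).

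**(3) Large heterogeneity.** Fix $\lambda\in(0,1)$ and an integer $\ell\ge1$ with $2\ell\le\lfloor h^2\rfloor$. For $J\ge1$, put $D=\ell J$ and $K=\lfloor h^2\rfloor J$. The coordinates of the model are the sets $U\subseteq[K]$ with $|U|\le D$. Define

$$
a_j=\frac1{\sqrt{2(K-j)}},\qquad b_j=\frac1{\sqrt{2\max\{j,J\}}},
$$

$$
B_{k,\pm}=K\sum_{U\not\ni k,\ |U|<D}\big(a_{|U|}\mathbf e_U\mp b_{|U|+1}\mathbf e_{U\cup\{k\}}\big)^{\otimes2}.
$$

For fixed $k$, the vectors in this sum have disjoint supports. Hence $\|B_{k,\pm}\|\le1+K/(2J)\le K/J\le h^2$. The average $\bar B$ of the $2K$ matrices is diagonal, and its entries at level $j$ are at most $(K-j)a_j^2+jb_j^2\le1$.

Put $A_{k,\pm}=I+\lambda(B_{k,\pm}-\bar B)$ and $f_{k,\pm}(x)=\frac12x^\top A_{k,\pm}x-x_\emptyset$. These Hessians are at least $(1-\lambda)I$ and have mean $I$. Their variance is at most $h^2\bar B\preceq h^2I$.

Take $z_{k,\pm}=\pm s_k$ with $s$ uniform in $\{\pm1\}^K$, and put $\vartheta=\lambda\theta$. The Hessian of $F_z$ is $O_s(I-\vartheta W)O_s$. Here $O_s$ is diagonal with entries $\prod_{k\in U}s_k$, and $W$ is symmetric with nonzero entries $W_{U,U\cup\{k\}}=a_{|U|}b_{|U|+1}$. Therefore

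$$
x(z)=O_s(I-\vartheta W)^{-1}\mathbf e_\emptyset .
$$

The normalized indicators of the levels $0,\dots,D$ span an invariant subspace of $W$. On this subspace, $W$ is a tridiagonal matrix $W_0$ with zero diagonal. Its entry between levels $j-1$ and $j$ is $t_j=\frac12\sqrt{\min\{1,j/J\}}$. By Cramer's rule, the level-$D$ component of $x(z)$ has norm

$$
\sqrt{\mathcal E}=\frac{\prod_{j=1}^D\vartheta t_j}{\det(I-\vartheta W_0)} .
$$

The numerator equals $(\vartheta/2)^D\sqrt{J!/J^J}$, which is at least $(\vartheta/2)^De^{-J/2}$.

The matrix $I-\vartheta W_0$ is positive definite with unit diagonal. By the Hadamard–Fischer inequality, its determinant is at most that of its block on the levels $J,\dots,D$. This block is Toeplitz of size $L=D-J+1$. Its determinant is

$$
\sum_{a=0}^L\nu_+^a\nu_-^{L-a}\le(D+1)\nu_+^L,\qquad\nu_\pm=\frac{1\pm\sqrt{1-\vartheta^2}}2 .
$$

Put $\rho_\vartheta=\vartheta/(2\nu_+)$. Since $\nu_+\ge1/2$, we obtain $\sqrt{\mathcal E}\ge\rho_\vartheta^D\,4^{-J}/(D+1)$.

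The characters $\prod_{k\in U}s_k$ are orthonormal. So Lemma A.6 applies to level $D$, with $\mathcal N=\binom KD\ge(K/D)^D$. Let $J\to\infty$, and then let $\lambda\uparrow1$, so that $\rho_\vartheta\to\rho_*$. This gives

$$
\gamma(h,\xi)\ge\frac{\log(\lfloor h^2\rfloor/\ell)}{\log(1/\rho_*)+(\log4)/\ell}.
$$

With $\ell=\lceil\log h\rceil$, this matches the upper bound in (a) as $h\to\infty$, which proves part (c). ∎

### A.5 Proof of Theorem 3.6

By the Gilbert–Varshamov bound, there is a set $\mathcal C\subseteq\{\pm1\}^K$ of at least $e^{K/8}$ vectors with pairwise Hamming distance at least $K/4$. The points $\theta s/K$ with $s\in\mathcal C$ are at distance at least $\theta/\sqrt K$ from each other and from the origin. Put $\alpha=\theta/(3\sqrt K)$.

Fix a smooth function $\beta$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Fix a smooth, compactly supported function $\psi$ with $\psi(t)=t$ on $[-1,1]$. On $\mathbb R^K\times\mathbb R^{\mathcal C}$, define

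$$
\Phi(x,y)=c_0\,\alpha^{q+1}\sum_{s\in\mathcal C}\beta\Big(\frac{\|x-\theta s/K\|^2}{\alpha^2}\Big)\,\psi\Big(\frac{y_s}\alpha\Big).
$$

The summands have disjoint supports, and the derivatives of $u\mapsto\beta(\|u\|^2)$ have operator norms bounded independently of the dimension. For a small $c_0=c_0(q)\le1$, all derivatives of $\Phi$ of orders $1,\dots,q+1$ therefore have norm at most $1/2$. Let

$$
f_{k,\pm}(x,y)=\tfrac12\|x\mp\mathbf e_k\|^2+\tfrac12\|y\|^2-\Phi(x,y).
$$

These losses have the stated convexity and smoothness. Any two of their gradients differ by at most $2$, and a convex combination of them vanishes at each trained model. So each gradient has norm at most $2$ there.

For $s\in\mathcal C$ and $z_{k,\pm}=\pm s_k$, the objective $F_z$ equals $\frac12\|x-\theta s/K\|^2+\frac12\|y\|^2-\Phi$ up to a constant. Its gradient vanishes at

$$
(\theta s/K,\ c_0\alpha^q\mathbf e_s),
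$$

so this point is the trained model.

Suppose that the affine hull of $N$ models is within $c_0\alpha^q/2$ of all these points. Let $\Pi$ project onto the span of the $y$-components of the $N$ models. Then $\|\Pi\mathbf e_s\|^2\ge3/4$ for every $s\in\mathcal C$. Summing over $s$ gives $N\ge\operatorname{tr}\Pi\ge\frac34e^{K/8}$. Since $c_0\alpha^q/2=cK^{-q/2}$ for a constant $c=c(q,\xi)$, the theorem follows. ∎

The same models arise from two rounds of (1), started at the origin. Take $u_0=0$ and $v_k=\theta\mathbf e_k/K$ in the first round, and $u_1=\nabla\Phi$ in the second. The total length is at most $2$, so finite smoothness cannot replace analyticity in Theorem 3.2 either.
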